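# Why Zooming In Costs Precision, and Exactly How Much

Claude

*Autonomous unpublished manuscript*

## Abstract

A vision-language model (VLM) searches a large image through enlarged views, whose answers must then be joined. Shi, Gan and Jiang showed when such a split keeps recall. We ask whether some choice of views and some merge also keep precision. They cannot, even for models on which cropping never removes hits and never adds false points. Let $\sigma$ be the side of a target over the side of a full view. On large images, the best method that works from enlarged views multiplies the ratio of false to true points, in the worst case, by exactly $1/q$. We give $q\approx1-1.886\,\sigma$ in closed form; it solves a Cheeger problem in the view. The lower bound allows adaptive agents with any number of calls, and a randomly placed grid of views with rounded cores attains it. For F1, the published splitting rule guarantees one quarter of the whole-image score, whatever merge follows it, and the best deterministic tiling guarantees one third. One random shift of the grid guarantees $1-2\sigma$, close to the ceiling $q$. An overview call does not restore safety. Even flawless calls leave a counting error, which we determine exactly for arbitrarily crowded images.

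## 1 Introduction

People who count symbols on a drawing or products on a shelf need every object reported, and reported once. A VLM cannot resolve small objects in a large image, so the image is cut into views. The views must overlap, or objects on the cuts are lost, and what lies in an overlap may then be reported twice.

Shi et al. (2026a) settle the first half of this problem. For a monotone model, views that never zoom out and overlap by one target find, in expectation, at least as many targets as one call on the whole image. Their rule returns all points unmerged. It is natural to expect that a good merge supplies the second half, provided the views themselves add no false points. We ask whether such a merge exists.

**The answer in short.** None exists, and the unavoidable loss can be computed. A caller who keeps the points in a region collects false points from all of it. But a hit may land up to the matching tolerance $\tau$ from its target, so the caller is sure of a hit only for targets at least $\tau$ inside the region. The best ratio of these two areas within one view is a number $q<1$. We show that no further calls, votes or merges beat this ratio. In units of one target side,

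$$q=\frac{r}{r+\tfrac12},\qquad\text{where}\qquad \frac1\sigma-1-2r=\sqrt{\pi r\left(r+\tfrac12\right)},$$

so that $q=1-(1+\sqrt\pi/2)\,\sigma+O(\sigma^2)$.

**Two surprises.** *Overlap and merging can do little for a fixed grid.* If no view spans the image, a deterministic method has a location where one false point becomes three, for a topological reason. Drawing the grid's offset at random removes nearly all of this loss.

*Flawless answers may not determine the count.* Take views at most 22 targets wide and a row of targets spaced two widths apart. A model can answer every such view with F1 equal to one, yet give identical answers on a row of twelve and a row of eleven.

> **Three findings.**
> **(1) What splitting costs:** a factor of exactly $1/q$ in false points per hit, on large images (Section 4).
> **(2) What a caller can guarantee for F1:** $1/4$ with the published rule, $1/3$ with the best deterministic tiling, and between $1-2\sigma$ and $q$ with randomness. Any gain from zooming brings a worst-case loss in proportion (Section 5).
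> **(3) What flawless calls change:** merging is exact if targets are more than $4\tau$ apart, and can be impossible otherwise (Section 6).

| Interface | Budget $N$ | $\sigma$ | Fixed rule | Shifted rule | Ceiling $q$ |
|---|---|---|---|---|---|
| GPT-6.1 | 8,192 | 0.0166 | 0.25 | 0.966 | 0.969 |
| Claude Opus 5.5 | 4,784 | 0.0217 | 0.25 | 0.956 | 0.960 |
| Qwen3-VL | 2,500 | 0.0300 | 0.25 | 0.940 | 0.945 |
| Gemini | $33^2$ | 0.0455 | 0.25 | 0.909 | 0.916 |

*Table 1: Guaranteed share of the whole-image F1 on large images, at 1.5 tokens per target side, for the budgets in Shi et al. (2026a). All entries come from the theorems; guarantees are rounded down and ceilings up.*

**Contributions.** (1) We determine the worst-case price of splitting in precision, over all adaptive methods. (2) We determine the best deterministic F1 guarantee, and show that a one-line change to the published rule has, to first order, at most 1.061 times the least possible loss. (3) We show that a floor remains without false points and without any monotonicity assumption.

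## 2 Related work

**Guarantees for splitting.** The closest work is Shi et al. (2026a), whose setting we use. They state how many added false points a split can afford, but do not bound that number, and they leave the loss from merging as a parameter. Their companion paper (2026b) gives identities for deleting and averaging records, and shows by a two-point argument that outputs alone cannot certify a report. Deng et al. (2026) derive the effect of a split on counts from a fitted response curve. None of these bounds what the best merge can achieve.

**Merging in practice.** Sliced inference joins tile detections by suppression or fusion (Akyon et al., 2022). Becker et al. (2026) compare fusion methods, and Zhang et al. (2026) study the calibration of fused scores. Counting frames in stereology (Gundersen, 1977) assign each object to one field, but need to know exactly which lines an object touches.

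**Shifting and rounding.** Shifted grids are a standard device (Hochbaum and Maass, 1985). Vander Woude et al. (2022, 2023) study deterministic rounding through partitions in which small balls meet only $d+1$ cells, and prove volume bounds for them. Our constant $1/3$ has the same topological source. Kindler et al. (2008) and Alon and Klartag (2009) connect randomized rounding with surface area. These works concern partitions, whereas our callers need not use one.

**Cheeger sets.** The least ratio of perimeter to area inside a unit square is $2+\sqrt\pi$. Lemma 1 adapts the inner-parallel formula for this problem (Kawohl and Lachand-Robert, 2006) to neighbourhoods of positive width, a kind of perimeter studied by Cesaroni et al. (2017). The duality between such ratios and flows is due to Strang (1983).

## 3 Setting

**Images and calls.** An image is a rectangle $X$ of size $W\times H$ with square targets of side $m$, and $\tau=m/2$. Targets lie inside $X$, with centres more than $2\tau$ apart unless stated otherwise. A *call* $c$ shows a closed axis-parallel rectangle $V_c\subseteq X$ at $S_c$ tokens per target side, within a budget of $N$ tokens. Its *interior* $J_c$ is $V_c$ shrunk by $\tau$ on each side. The whole-image call is $c_{\rm w}$, and the subscript w refers to it.

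Fix the level $S$ at which the caller wants targets seen. A call is *fine* if $S_c\ge S$ and *coarse* otherwise. The budget gives a fine view area at most $a^2$, where

$$a=m/\sigma,\qquad \sigma=S/\sqrt N .$$

We assume $\sigma<1/5$ and $W,H>a$, so $c_{\rm w}$ is coarse. We also assume that any square of side $a$, clipped to $X$, can be sent at level $S$. Its interior has side $p=a-m$.

**Models.** For each image and call, a *model* gives the law of a finite list of points in $V_c$. Responses are independent given the image. An *instance* is a model together with a distribution of images.

A list *detects* a target if it has a point within $\tau$ of the centre. The nearest such point is *matched*, with ties broken in a fixed way, and all other points are *unmatched*. Let $\nu_c(U)$ be the expected number of targets in $U\cap J_c$ that $c$ detects. Let $\varphi_c(U)$ be its expected number of unmatched points in $U$.

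**Assumption 1 (Two-sided monotonicity).** If $V_{c'}\subseteq V_c$ and $S_{c'}\ge S_c$, then

- (H) $\nu_{c'}\ge\nu_c$ on $J_{c'}$;
- (F) $\varphi_{c'}\le\varphi_c$ on $V_{c'}$.

Such an instance is *monotone*. Part (H) is the crop dominance that Shi et al. derive from their assumptions. Part (F) is the added favour to splitting: crops create no false points on average.

**Policies and scores.** A *policy* makes finitely many calls, adaptively and at random if it wishes. It sees the image only through the responses, and returns any finite list. It is *fine* if all its calls are.

Let $n$, TP and FP be the expected numbers of targets, detected targets and unmatched output points. As in Shi et al., F1 from expected counts is $F_1=2\,\mathrm{TP}/(n+\mathrm{TP}+\mathrm{FP})$. The policy's *guarantee* is

$$\Phi=\inf F_1/F_{1,\rm w},$$

over monotone instances with finite $n$ and $\mathrm{FP}_{\rm w}$ and with $\mathrm{TP}_{\rm w}>0$. A policy is safe for F1 if $\Phi\ge1$.

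## 4 Why every split costs precision

One geometric ratio bounds every fine policy, and a simple policy attains it. All proofs are in Appendix A.

### 4.1 The best core of a view

Write $B_\rho$ for the closed disc of radius $\rho$ and $\oplus$ for the Minkowski sum.

**Lemma 1 (Best core).** Let $J$ be a $p_1\times p_2$ rectangle, and let $r\in(0,\min_ip_i/2)$ solve

$$(p_1-2r)(p_2-2r)=\pi r(r+\rho).$$

Put $q_\rho(J)=r/(r+\rho)$. Every compact $A\subseteq J$ satisfies $|A|\le q_\rho(J)\,|A\oplus B_\rho|$. Equality holds when $A$ is $J$ with its corners rounded at radius $r$, and this set covers over 93% of $J$. Among interiors of fine views, $q_\rho$ is largest for the square $J^*$ of side $p$.

Put $q=q_\tau(J^*)$ and $q_{\rm w}=q_\tau(J_{\rm w})$, and let $A^*$ and $A_{\rm w}$ be the two rounded sets. Then $q<q_{\rm w}<1$, and $q_{\rm w}\to1$ as $W,H\to\infty$.

### 4.2 The exact price

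**Theorem 1 (Price in precision).**

(a) For every $\omega,\varepsilon>0$ there is a monotone instance in which every call detects all its interior targets, $\mathrm{FP}_{\rm w}=\omega\,\mathrm{TP}_{\rm w}$, and every fine policy has

$$\mathrm{FP}\ \ge\ (q_{\rm w}/q-\varepsilon)\,\omega\,\mathrm{TP}.$$

(b) Place views of side $a$ on a uniformly shifted square lattice of pitch $a+m$, and keep the points in each view's copy of $A^*\oplus B_\tau$. On every monotone instance,

$$\mathrm{TP}\ge\alpha\,\mathrm{TP}_{\rm w},\qquad \mathrm{FP}\le(\alpha/q)\,\mathrm{FP}_{\rm w},\qquad \alpha=|A^*|/(a+m)^2 .$$

On large images the optimal factor in false points per hit is therefore $1/q$, at every level of whole-image precision. The instance in (a) does not depend on the policy. Its model lets reports drift outward by at most $\tau$, which no single-call score can see. The drift spreads the cost of a view's margin over the whole view, so discarding margins gains nothing.

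**Corollary 1 (Ceiling for F1).** Every fine policy has $\Phi\le q/q_{\rm w}<1$. For policies with a bounded number of calls, this remains true if Assumption 1 is required on each image separately.

## 5 What a caller can guarantee for F1

Deterministic splits stay far below this ceiling, and one random shift nearly reaches it.

### 5.1 Fixed cuts

The *fixed rule* of Shi et al. tiles $J_{\rm w}$ from a corner by cells of side $p$. It sends each cell, enlarged by $\tau$ on each side, at level $S$, and returns all points.

**Theorem 2 (Deterministic splits).**

(a) The fixed rule has $\Phi=1/4$. No processing of its responses, even randomized, gives more.

(b) A deterministic policy none of whose views spans the width or the height of the image has $\Phi\le1/3$, however adaptive it is.

(c) Offsetting alternate rows of the fixed rule by $p/2$ gives $\Phi=1/3$.

### 5.2 One random shift

**Algorithm 1 (Shifted rule).**

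1. Draw $z$ uniformly from $[0,p)^2$, and translate the grid of cells by $z$.
2. For each cell that meets $J_{\rm w}$, enlarge it by $\tau$ on each side, clip it to $X$, and send it at level $S$.
3. Return all points.

**Theorem 3 (Near-optimal guarantee).** On every monotone instance, Algorithm 1 has $\mathrm{TP}\ge\mathrm{TP}_{\rm w}$. Its guarantee is

$$\Phi\ \ge\ \frac{(1-\sigma)^2}{1+\sigma^2}\ \ge\ 1-2\sigma .$$

It makes $\big(1+\frac{W-m}{p}\big)\big(1+\frac{H-m}{p}\big)$ calls in expectation.

Multiplied by $N$, this number of calls is the token bound that Shi et al. prove for the fixed rule with ideal views. The algorithm merges nothing, yet its first-order loss $2\sigma$ is within a factor 1.061 of the least possible.

### 5.3 An overview does not restore safety

Agents often see the whole image as well. Copying the whole-image answer is safe, so the question is whether a policy can be safe and still profit from zooming.

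To measure the profit, take the model whose fine calls return exactly the target centres in view and whose coarse calls return nothing. A policy's *gain* $g$ is its recall under this model when the image has one target, uniform on $A_{\rm w}$. The whole-image call has gain 0 and Algorithm 1 has gain 1.

**Theorem 4 (Loss is proportional to gain).** Every policy, with any mixture of fine and coarse calls, satisfies

$$\Phi\ \le\ \frac1{1+(q_{\rm w}-q)\,g}.$$

Running Algorithm 1 with probability $g$, and $c_{\rm w}$ otherwise, has gain $g$ and

$$\Phi\ \ge\ \frac1{1+2\sigma g/(1-\sigma)^2}.$$

In particular, every policy that is safe for F1 has zero gain.

## 6 When even flawless answers cannot be merged

A loss of the same order remains when calls make no mistakes. Call a model *flawless* if each response can be matched one to one, within $\tau$, with a set of targets that includes all those interior to the call.

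**Theorem 5 (Flawless calls).**

(a) If centres are more than $4\tau$ apart, run the fixed rule and keep one point from each group of points within $2\tau$ of one another. This gives $F_1=1$ for every flawless model.

(b) Let $2\tau<\delta\le4\tau$ and $W,H\ge a+2m$, and let $k$ be the least integer with $k\delta>\sqrt2\,p$. There are two images, with $k+1$ and $k$ targets spaced $\delta$ apart, on which a flawless model answers every fine call identically. On their equal mixture $F_{1,\rm w}=1$, while every fine policy has $F_1\le1-1/(4k+3)$. If fine views must fit in a square of side $a$, the condition $k\delta>p$ suffices.

(c) Drop all separation between targets. Let $\Lambda$ be the infimum of the factors within which a fine policy can estimate the count, with probability above $1/2$, on every image and for every flawless model. Then

$$\lim_{W,H\to\infty}\Lambda=q_{2\tau}(J^*)^{-1/2}=1+(1+\sqrt\pi/2)\,\sigma+O(\sigma^2).$$

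At $\delta=4\tau$ the loss in (b) exceeds $\sigma/4$. The example in Section 1 is the square-view case with $\sigma=1/22$ and $k=11$.

## 7 Where the results end

**The constant for F1.** The prices in precision and in counting are exact for large images. For F1 we only place the first-order coefficient between $1+\sqrt\pi/2$ and 2. The rounded cores that are best for precision do not tile the plane, and we do not know whether their gaps can be filled at no first-order cost.

**Worst case, not measurement.** We ran no experiments. The lower bounds use models that exploit the full tolerance, and real models may localize much better. The results cover square targets, rectangular views, and callers who do not inspect the pixels themselves.

**When crops add false points.** Shi et al. observed more unmatched points in crops for three of eight models, so (F) can fail. Our lower bounds remain valid for any wider class of models. If crops satisfy only $\varphi_c\le\lambda\varphi_{\rm w}$, the proof of Theorem 3 holds with $\lambda\,\mathrm{FP}_{\rm w}$ in place of $\mathrm{FP}_{\rm w}$.

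## 8 Conclusion

One target of overlap protects recall, but no overlap and no merge protects precision. The unavoidable price is an isoperimetric ratio of the view, which corresponds to 3 to 9% for the budgets in Table 1. A caller who wants a guarantee on F1 should draw the offset of the grid at random. After that, no merge can improve the worst case by much.

## References

- Akyon, Altinuc and Temizel (2022). Slicing aided hyper inference and fine-tuning for small object detection. ICIP.
- Alon and Klartag (2009). Economical toric spines via Cheeger's inequality. *J. Topol. Anal.*
- Becker, Bayer, Münch and Hübner (2026). When does sliced inference pay off? arXiv:2611.12657.
- Cesaroni, Dipierro, Novaga and Valdinoci (2017). Minimizers for nonlocal perimeters of Minkowski type. arXiv:1704.03195.
- Deng et al. (2026). GeoScope. arXiv:2611.12699.
- Gundersen (1977). Notes on the estimation of the numerical density of arbitrary profiles: the edge effect. *J. Microscopy.*
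- Hochbaum and Maass (1985). Approximation schemes for covering and packing problems in image processing and VLSI. *J. ACM.*
- Kawohl and Lachand-Robert (2006). Characterization of Cheeger sets for convex subsets of the plane. *Pacific J. Math.*
- Kindler, O'Donnell, Rao and Wigderson (2008). Spherical cubes and rounding in high dimensions. FOCS.
- Mendelsohn and Dulmage (1958). Some generalizations of the problem of distinct representatives. *Canad. J. Math.*
- Shi, Gan and Jiang (2026a). Why VLMs miss small objects, and when zooming in is safe. arXiv:2610.09313.
- Shi, Gan and Jiang (2026b). From seeing to reporting. arXiv:2610.25503.
- Strang (1983). Maximal flow through a domain. *Math. Programming.*
- Vander Woude, Dixon, Pavan, Radcliffe and Vinodchandran (2022, 2023). Geometry of rounding. arXiv:2211.02694 and arXiv:2304.04837.
- Zhang, Qian, Dai, Song and Zhang (2026). Confidence calibration across tiling configurations in sliced object detection. arXiv:2612.01706.

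## A Proofs

### A.1 Geometry: Lemma 1 and the drift

**Proof of Lemma 1.** On $[0,\min_i p_i/2]$ the left side of the equation falls from $p_1p_2$ to 0 and the right side rises from 0. So $r$ is unique, and it increases strictly with each side.

Let $I$ be $J$ shrunk by $r$. It has area $\pi r(r+\rho)$; write $P$ for its perimeter. Steiner's formula gives

$$|I\oplus B_r|=r\big(P+\pi(2r+\rho)\big),\qquad |I\oplus B_{r+\rho}|=(r+\rho)\big(P+\pi(2r+\rho)\big).$$

This is the equality case.

Now let $A\subseteq J$ be compact with $|A|>0$. Apply Steiner symmetrization in the two axes of $J$. This preserves $|A|$ and the inclusion in $J$, and does not increase $|A\oplus B_\rho|$. Afterwards every horizontal and vertical section is a centred interval, so $A$ is connected.

Let $C$ be the convex hull of $A$, with perimeter $P(C)$. For $t>0$, the open $t$-neighbourhood of $A$ is connected. Every line through the interior of $C\oplus B_t$ therefore meets it, and meets the level set $\{\operatorname{dist}(\cdot,A)=t\}$ at least twice. By Crofton's formula this level set has length at least $P(C)+2\pi t$. The coarea formula gives

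$$|A\oplus B_\rho|-|A|\ \ge\ \rho\,\big(P(C)+\pi\rho\big).\tag{1}$$

Let $C_t=\{x:x+B_t\subseteq C\}$, so that $|C|=|C_r|+\int_0^rP(C_t)\,dt$. If $C_r$ is empty, then $|C|\le rP(C)$. Otherwise $C_r\subseteq I$, and $C_t\oplus B_t\subseteq C$ gives $P(C_t)\le P(C)-2\pi t$ for $t\le r$. Hence

$$|C|\le\pi r(r+\rho)+rP(C)-\pi r^2=r\big(P(C)+\pi\rho\big).$$

In both cases (1) yields $|A|\le|C|\le(r/\rho)\big(|A\oplus B_\rho|-|A|\big)$, which is the inequality.

For the last two claims, use $(x-s)(y-s)\le(\sqrt{xy}-s)^2$ for $x,y\ge s\ge0$. With $s=2r$ it gives $(2+\sqrt\pi)r\le\sqrt{p_1p_2}$, so the removed corners have area $(4-\pi)r^2<0.07\,p_1p_2$. With $s=m+2r$ and the sides of a fine view it gives $\sqrt{\pi r(r+\rho)}\le p-2r$. So $r$ is at most the root for $J^*$. ∎

For $J^*$ and $\rho\le m$ the equation gives $r=p/(2+\sqrt\pi)+O(m)$, from which the expansions in $\sigma$ follow. Set $q_\rho=0$ for degenerate rectangles. Then $q_\rho$ is continuous in $(p_1,p_2,\rho)$ for $\rho>0$.

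**Lemma 2 (Drift).** For every $\varepsilon>0$ there are probability laws $\kappa_c(x,\cdot)$ on $x+B_\tau$, for all calls $c$ and $x\in J_c$, measurable in $(c,x)$, such that

$$\int_{J_c}\kappa_c(x,U)\,dx\le\big(q_\tau(J_c)+\varepsilon\big)|U|\quad\text{for every Borel set }U.$$

*Proof.* Cut the plane into grid squares of side $\eta$. Let $J^\eta$ be the rectangle formed by the squares that meet $J_c$. Allow a square $Q$ to ship mass to $Q+d$ for each grid vector $d$ with $|d|\le\tau$.

Take any set $Z$ of squares in $J^\eta$, with union $A$. The squares it can reach cover $A\oplus B_{\tau-2\eta}$. By Lemma 1 there are at least $|Z|/\hat q$ of them, where $\hat q=q_{\tau-2\eta}(J^\eta)$. By max-flow min-cut, there is a shipment in which each square of $J^\eta$ sends one unit and each square receives at most $\hat q$.

Let $\kappa_c$ move $x\in Q$ to $x+d$ with probability equal to the amount shipped from $Q$ to $Q+d$. The resulting density is at most $\hat q$. By uniform continuity, $\hat q\le q_\tau(J_c)+\varepsilon$ for all $c$ once $\eta$ is small. Only finitely many $J^\eta$ occur, which gives measurability. ∎

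### A.2 Building instances

A *script* says how all calls answer on an image, and calls it does not mention return nothing. Images with the same targets can carry different scripts, since their other content may differ. A policy's output has the same law under a given script whatever the targets are. Write $o(\mathsf s)$ for its expected size under script $\mathsf s$.

A *family* is a finite measure on images with scripts. Scores are ratios, so families need not be normalized. Assumption 1 is linear, so sums of monotone families are monotone. In every family below, $\nu_c$ and $\varphi_c$ are restrictions of two fixed measures, so Assumption 1 holds with equality.

**Lemma 3 (Mixing).** Let a policy have $\Phi>0$.

(i) It returns nothing, almost surely, when all responses are empty.

(ii) Suppose it has $\mathrm{TP}\le\alpha\,\mathrm{TP}_{\rm w}$ on a monotone family with $\mathrm{FP}_{\rm w}=0<\mathrm{TP}_{\rm w}$. Suppose also that it has $\mathrm{FP}\ge\beta\,\mathrm{FP}_{\rm w}$ on a monotone family without targets and with $\mathrm{FP}_{\rm w}>0$. Then $\Phi\le\min(1,\alpha)/\max(1,\beta)$.

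*Proof.* (i) Take one image on which all calls return exactly the centres in view. Add weight $t$ of images with no target and only empty responses. Then $F_{1,\rm w}=1$. If (i) failed, $F_1$ would tend to 0 as $t\to\infty$.

(ii) The exactly answered image has $\mathrm{TP}\le\mathrm{TP}_{\rm w}$, so we may assume $\alpha\le1$. Add $t$ times the second family to the first, and let $t\to\infty$. The ratio $F_1/F_{1,\rm w}$ has upper limit at most $\alpha/\beta$. Alternatively, add weight $t$ of one-target images with only empty responses. By (i), the upper limit is then at most $\alpha$. ∎

Fix $\varepsilon>0$ and the laws of Lemma 2. Put $q'=q+\varepsilon$ and $K_{\rm w}=A_{\rm w}\oplus B_\tau\subseteq X$, so that $|A_{\rm w}|=q_{\rm w}|K_{\rm w}|$. We use three scripts:

- $\mathsf C(y)$: every coarse call with $y\in V_c$ returns $y$.
- $\mathsf F(y)$: every fine call with $y\in V_c$ returns $y$.
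- $\mathsf D(x)$: every fine call with $x\in J_c$ returns one point drawn from $\kappa_c(x,\cdot)$.

For a given policy, put

$$I_C=\int_{K_{\rm w}}o(\mathsf C(y))\,dy,\qquad I_F=\int_{K_{\rm w}}o(\mathsf F(y))\,dy,\qquad I_D=\int_{A_{\rm w}}o(\mathsf D(x))\,dx.$$

For a fine call $c$, let $\lambda_c$ be the density of $\int_{A_{\rm w}\cap J_c}\kappa_c(x,\cdot)\,dx$. It is at most $q'$ and vanishes outside $K_{\rm w}\cap V_c$. Define a family $\mathcal E$ without targets, in three parts:

- $\mathsf D(x)$ for $x\in A_{\rm w}$, with weight $dx/q'$;
- for $y\in K_{\rm w}$, with weight $dy$, the script in which each fine call with $y\in V_c$ returns $y$ with probability $1-\lambda_c(y)/q'$;
- $\mathsf C(y)$ for $y\in K_{\rm w}$, with weight $dy$.

For every call, $\varphi_c$ is area measure on $K_{\rm w}\cap V_c$. So $\mathcal E$ is monotone, and on it

$$\mathrm{FP}_{\rm w}=|K_{\rm w}|,\qquad \mathrm{FP}\ge I_C+I_D/q'.\tag{2}$$

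### A.3 Precision: Theorem 1 and Corollary 1

**Theorem 1(a).** For $x\in A_{\rm w}$, with weight $dx$, take an image with one target at $x$. Fine calls follow $\mathsf D(x)$ and coarse calls follow $\mathsf C(x)$. Every call detects its interior targets and returns no unmatched point.

Add $t\mathcal E$ with $t=\omega q_{\rm w}$. Then $\mathrm{TP}_{\rm w}=|A_{\rm w}|$ and $\mathrm{FP}_{\rm w}=t|K_{\rm w}|=\omega\,\mathrm{TP}_{\rm w}$.

A fine policy sees only $\mathsf D(x)$ on the images with a target. It detects no more targets than it returns points, so $\mathrm{TP}\le I_D$. By (2),

$$\mathrm{FP}\ge tI_D/q'\ge(q_{\rm w}/q')\,\omega\,\mathrm{TP}.$$

Since $q'$ can be arbitrarily close to $q$, the claim follows. ∎

**Theorem 1(b).** Fix the shift. Let $A_i$ be the copies of $A^*$ and $K_i=A_i\oplus B_\tau$. Views whose interior misses $J_{\rm w}$ are not sent. A target in $A_i$ is interior to view $i$, and any point that detects it lies in $K_i$. By (H), $\mathrm{TP}\ge\nu_{\rm w}(\bigcup_iA_i)$.

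The sets $K_i$ are at least $2\tau$ apart, so almost surely no target is within $\tau$ of two of them. Kept matched points therefore belong to distinct targets. By (F), $\mathrm{FP}\le\varphi_{\rm w}(\bigcup_iK_i)$.

Over the shift, a fixed point lies in $\bigcup_iA_i$ with probability $\alpha$ and in $\bigcup_iK_i$ with probability $\alpha/q$. Averaging gives both bounds. ∎

**Corollary 1.** In the instance of Theorem 1(a), $1/F_{1,\rm w}=1+\omega/2$. Every policy has $1/F_1\ge1+\mathrm{FP}/(2\,\mathrm{TP})$. Letting $\omega\to\infty$ and $\varepsilon\to0$ gives $\Phi\le q/q_{\rm w}$.

For the second claim, let the policy make at most $M$ calls and have a positive guarantee. Let each call be *active* independently with probability $\gamma$, and return nothing otherwise. We use two families of weight one:

- The image has one target $x$, uniform on $A_{\rm w}$. An active call with $x\in J_c$ returns a point from $\kappa_c(x,\cdot)$.
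- The image has no target. An active call draws $y$ uniformly from $K_{\rm w}$ and returns it if $y\in V_c$.

Both are monotone on each image, as are the images added in Lemma 3. The first has $\mathrm{TP}_{\rm w}=\gamma$ and the second has $\mathrm{FP}_{\rm w}=\gamma$.

Given the policy's random choices, let $c_1,c_2,\dots$ be its calls when all responses are empty. Let $o_j(y)$ be its output size when the $j$-th call returns $y$ and all others return nothing. Put

$$b=\frac1{|K_{\rm w}|}\,\mathbb E\sum_j\int_{K_{\rm w}\cap V_{c_j}}o_j(y)\,dy .$$

Two or more calls are active with probability at most $M^2\gamma^2$. By Lemmas 2 and 3(i), the first family has $\mathrm{TP}\le\gamma bq'/q_{\rm w}+M^2\gamma^2$. The second has $\mathrm{FP}\ge\gamma(1-\gamma)^Mb$, so $b$ is finite. Apply Lemma 3(ii), and let $\gamma\to0$ and then $\varepsilon\to0$. ∎

### A.4 Grids: Theorems 2 and 3

Consider cells of side $p$ that tile the plane, sent as in Algorithm 1. Let $\mu$ be the expected counting measure of targets, and $\xi$ that of the targets the output detects. Each target is interior to the view of its cell, so (H) gives

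$$\nu_{\rm w}\le\xi\le\mu.\tag{3}$$

Let $j(x)$ count the cells within sup-distance $m$ of $x$, and $k(y)$ those within sup-distance $\tau$ of $y$. A detected target at $x$ has matched points from at most $j(x)$ views. A point $y$ lies in at most $k(y)$ views. By (F),

$$\mathrm{TP}+\mathrm{FP}\le\int j\,d\xi+\int k\,d\varphi_{\rm w}.\tag{4}$$

**Theorem 2, lower bounds on $\Phi$.** If $j\le d$ everywhere, then also $k\le d$, and (3) and (4) give

$$F_1\ge\frac{2\,\mathrm{TP}}{n+d\,\mathrm{TP}+d\,\mathrm{FP}_{\rm w}}\ge\frac{2\,\mathrm{TP}_{\rm w}}{n+d\,\mathrm{TP}_{\rm w}+d\,\mathrm{FP}_{\rm w}}\ge\frac{F_{1,\rm w}}d .$$

Since $\sigma<1/5$, we have $p>4m$. So at most two rows, and two cells in each, contribute to $j$, and $d=4$ holds for the square grid. With offset rows, $j=4$ would put a point within $m$ of two vertical cuts that are $p/2>2m$ apart. Hence $d=3$ holds there.

**Theorem 2, upper bounds on $\Phi$.** Assume $\Phi>0$. Let $c_1,\dots,c_\ell$ be the distinct calls made when all responses are empty; none of them is $c_{\rm w}$. We use two more scripts:

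- $\mathsf O_i(y)$: the call $c_i$ alone returns $y$.
- $\mathsf R(y)$: every call other than $c_1,\dots,c_\ell$ with $y\in V_c$ returns $y$.

Under $\mathsf R(y)$ the policy sees only empty responses and returns nothing. We form two families, giving each listed script weight one.

*Family with one target at $x$.* Use $\mathsf R(x)$. For each $i$ with $x\in J_{c_i}$, also use $\mathsf O_i(y_i)$ for some chosen $y_i\in x+B_\tau$. Every call with $x$ in its interior detects it with total weight one. So the family is monotone, with $\mathrm{TP}_{\rm w}=1$ and $\mathrm{TP}\le\sum_io(\mathsf O_i(y_i))$.

*Family with no target, at a point $z$.* Use $\mathsf R(z)$, and $\mathsf O_i(z)$ for each $i$ with $z\in V_{c_i}$. It is monotone, with $\mathrm{FP}_{\rm w}=1$ and $\mathrm{FP}=\sum_io(\mathsf O_i(z))$.

For (a), let $z$ be a corner where four cells meet inside $J_{\rm w}$. Among these four, let $i$ minimize $o(\mathsf O_i(z))$, and call the minimum $\alpha$. Choose $x\in J_{\rm w}$ within $\tau$ of $z$ that lies in cell $i$ and in no other cell, and put $y_i=z$. Lemma 3 applies with this $\alpha$ and $\beta=4\alpha$, giving $\Phi\le1/4$.

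For (b), the values $o(\mathsf O_i(y))$ are integers. Define

$$A_i=\{x\in J_{c_i}:\ o(\mathsf O_i(y))\ge1\text{ for all }y\in x+B_\tau\}.$$

If some $x\in J_{\rm w}$ were in no $A_i$, we could choose the $y_i$ so that $\mathrm{TP}=0$, contradicting $\Phi>0$. So the closures of the $A_i$ cover $J_{\rm w}$. No view spans the image, so no closure meets two opposite sides of $J_{\rm w}$.

Lebesgue's covering theorem states that if finitely many closed sets cover a rectangle and none meets two opposite sides, then some point lies in three of them. Let $z$ be such a point. For each of the three indices, $z$ is within $\tau$ of a point of $A_i$, so $o(\mathsf O_i(z))\ge1$. Lemma 3 with $\beta=3$ gives $\Phi\le1/3$. With the lower bound above, this also proves (c). ∎

**Theorem 3.** The recall claim is (3). An interval of length $L$ meets $1+L/p$ cells of a uniformly shifted grid in expectation, which gives the number of calls.

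Put $u=m/p=\sigma/(1-\sigma)<1/4$. At any fixed point, $j$ is a product of two independent factors, each equal to 2 with probability $2u$ and to 1 otherwise. Thus

$$\mathbb Ej=(1+2u)^2,\qquad \mathbb E(j-2)_+=8u^2,\qquad \mathbb Ek=(1+u)^2 .$$

Let $0\le\theta\le1/2$, so that $(\theta j-1)_+\le\theta(j-2)_+$. For each shift, (3) gives

$$\int(1-\theta j)\,d\xi\ \ge\int(1-\theta j)\,d\nu_{\rm w}-\theta\int(j-2)_+\,d(\mu-\nu_{\rm w}).$$

Write $T=\mathrm{TP}_{\rm w}$. Using (4) and averaging over the shift,

$$\mathrm{TP}-\theta(n+\mathrm{TP}+\mathrm{FP})\ \ge\ T-\theta\Big[(1+8u^2)(n-T)+(2+4u+4u^2)\,T+(1+u)^2\,\mathrm{FP}_{\rm w}\Big].$$

Let $\beta=1+2u+2u^2=(1+\sigma^2)/(1-\sigma)^2$. Since $u<1/3$, we have $1+8u^2\le\beta$. Hence

$$\mathrm{TP}-\theta(n+\mathrm{TP}+\mathrm{FP})\ \ge\ T-\theta\beta\,(n+T+\mathrm{FP}_{\rm w}).\tag{5}$$

Take $\theta=F_{1,\rm w}/(2\beta)$. The right side vanishes, so $F_1\ge2\theta=F_{1,\rm w}/\beta$. ∎

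### A.5 Overviews: Theorem 4

Assume $\Phi>0$. Besides $\mathcal E$, take the family without targets that has scripts $\mathsf C(y)$ and $\mathsf F(y)$, each with weight $dy$ on $K_{\rm w}$. It is monotone, with $\mathrm{FP}_{\rm w}=|K_{\rm w}|$ and $\mathrm{FP}=I_C+I_F$. By this and (2), Lemma 3 may be used with

$$\beta=b+G,\qquad b=I_C/|K_{\rm w}|,\qquad G=\max(I_F,\,I_D/q')/|K_{\rm w}| .$$

These numbers are finite because $\Phi>0$. Detecting a target requires returning a point, so $I_F\ge g|A_{\rm w}|$ and $G\ge q_{\rm w}g$.

Next take images with one target $x\in A_{\rm w}$. Use the script $\mathsf D(x)$ with weight $dx$, and the script $\mathsf C(y)$ with weight $dx\,\kappa_{c_{\rm w}}(x,dy)$. For every call, $\nu_c$ is area measure on $A_{\rm w}\cap J_c$ and $\varphi_c=0$. By Lemma 2, $\mathrm{TP}\le I_D+(q_{\rm w}+\varepsilon)I_C$. Dividing by $\mathrm{TP}_{\rm w}=q_{\rm w}|K_{\rm w}|$,

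$$\frac{\mathrm{TP}}{\mathrm{TP}_{\rm w}}\le\frac{(q+\varepsilon)G+(q_{\rm w}+\varepsilon)b}{q_{\rm w}}=\Big(1+\frac\varepsilon{q_{\rm w}}\Big)\beta-\Big(1-\frac q{q_{\rm w}}\Big)G .$$

Let $\alpha=\min(1,\mathrm{TP}/\mathrm{TP}_{\rm w})$. Then

$$\alpha\big(1+(q_{\rm w}-q)g\big)\le\alpha+(q_{\rm w}-q)g\le(1+\varepsilon/q_{\rm w})\,\beta .$$

Lemma 3 gives $\Phi\le\alpha/\beta$, and letting $\varepsilon\to0$ proves the upper bound.

For the mixture, return to the constant $\beta$ of (5). The left side of (5) is linear in the policy, and $c_{\rm w}$ satisfies (5) with 1 in place of $\beta$. So the mixture satisfies (5) with $1+g(\beta-1)$ in place of $\beta$, and $\beta-1=2\sigma/(1-\sigma)^2$. Choosing $\theta$ as before finishes the proof. ∎

### A.6 Flawless calls: Theorem 5

**(a)** Every target is interior to some view, so it is reported. Reports of one target are within $2\tau$ of each other, and reports of different targets are more than $2\tau$ apart. The groups are therefore exactly the targets. ∎

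Parts (b) and (c) use one device. Let $Y$ and $Y'$ be two target sets. Suppose that for each fine call there is a matching between them, with edges of length at most $2\tau$, that covers $Y\cap J_c$ and $Y'\cap J_c$. Let the call return the midpoints of the edges that have an end in $J_c$. These points lie in $V_c$, and the response is flawless for both sets. Let coarse calls return the exact centres in view. The output of any fine policy then has the same law on both images.

**(b)** Place $2k+1$ points on a line of slope one in $J_{\rm w}$, with gaps $\delta/2\le2\tau$. Assign them alternately to $Y$ and $Y'$, with both ends in $Y$. They fit because $W,H\ge a+2m$.

The two ends differ by $k\delta/\sqrt2>p$ in each coordinate. A view with both in its interior would have area above $a^2$. So each fine call misses an end with its interior. Delete that end and pair the remaining points consecutively; this is the required matching. If views must fit in a square of side $a$, use a horizontal line with $k\delta>p$.

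Give each image weight one, and let $s$ be the output size. On an image with $n_0$ targets, the missed targets and unmatched points number at least $|n_0-s|$. Hence

$$(n-\mathrm{TP})+\mathrm{FP}\ge\mathbb E\big[|k+1-s|+|k-s|\big]\ge1 .$$

As $\mathrm{TP}\le2k+1$, we get $F_1\le2\,\mathrm{TP}/(2\,\mathrm{TP}+1)\le1-1/(4k+3)$. ∎

**(c), upper bound.** Put $\tilde q=q_{2\tau}(J^*)$, and let $A$ be the rounded set of Lemma 1 for $\rho=2\tau$. For each $z\in\eta\mathbb Z^2$, send the view with interior $J^*+z$, clipped to $X$. Let $N_z$ count its points in $(A\oplus B_\tau)+z$, with $N_z=0$ if the interior misses $J_{\rm w}$. For a flawless model and target set $Y$,

$$|Y\cap(A+z)|\ \le\ N_z\ \le\ |Y\cap((A\oplus B_{2\tau})+z)| .$$

Sum over $z$. Each target is counted $(|A|+o(1))/\eta^2$ times on the left and $(|A\oplus B_{2\tau}|+o(1))/\eta^2$ times on the right, uniformly as $\eta\to0$. So the estimate

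$$\frac{\eta^2\sum_zN_z}{\sqrt{|A|\,|A\oplus B_{2\tau}|}}$$

is within a factor $\tilde q^{-1/2}+o(1)$ of $|Y|$.

**(c), lower bound.** Fix $\theta\in(\tilde q,1)$. Let $L=\eta\mathbb Z^2$, and let

$$L'=\{(\lceil i/\theta\rceil\eta,\ j\eta):i,j\in\mathbb Z\}\subset L .$$

The plane is tiled by rectangles of area $\eta^2/\theta$, each within distance $O(\eta)$ of its own point of $L'$. Let $J^-$ be $J_{\rm w}$ shrunk by $a^2/m$, and put

$$Y'=L'\cap J_{\rm w},\qquad Y=Y'\cup(L\cap J^-).$$

Consider a fine call. If $J_c$ misses $J^-$, match each point of $Y'$ with itself. Otherwise both sides of the view lie between $m$ and $a^2/m$, so $J_c\oplus B_{2\tau}\subseteq J_{\rm w}$.

In this second case, take any $Z\subseteq Y\cap J_c$, and let $A_Z$ be the union of the squares of side $\eta$ centred at its points. By Lemma 1, the number of points of $Y'$ within $2\tau$ of $Z$ is at least

$$\frac{\theta}{\eta^2}\,\big|A_Z\oplus B_{2\tau-O(\eta)}\big|\ \ge\ \frac{\theta\,|Z|}{\tilde q+o(1)}\ \ge\ |Z|$$

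for small $\eta$, uniformly in the call. By Hall's theorem, some matching covers $Y\cap J_c$. The identity matching covers $Y'\cap J_c$. In a bipartite graph, if one matching covers a set on one side and another covers a set on the other side, a single matching covers both (Mendelsohn and Dulmage, 1958). So the device applies.

An estimate with the same law on both images can succeed on each with probability above $1/2$ only if the two accepted intervals meet. Hence $\Lambda^2\ge|Y|/|Y'|$. This ratio tends to $1/\theta$ as $\eta\to0$ and then $W,H\to\infty$. Letting $\theta\downarrow\tilde q$ completes the proof. ∎
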